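# The Number of Error Counts Needed for an AUC Confidence Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes and Mohri proposed confidence intervals for the area under the ROC curve (AUC) computed from the class sizes and the number of errors at one threshold. Their guarantee assumes that all classifications with the same number of errors are equally likely. We determine the cost of removing that assumption. We require coverage for all continuous score distributions on $[0,1]$, and length at most $h$ with high probability when the densities are bounded by a constant $B\ge4$. Take $N$ examples with class proportions bounded away from zero, and let $C/\sqrt N\le h\le N^{-\alpha}$ with $\alpha>0$ fixed. The number of thresholds at which errors must be counted is $\Theta(N/h)$ if the thresholds are fixed, $\Theta(h^{-2}\log^2(1/h))$ if they are random, and $\Theta(h^{-2}\log(1/h))$ if they are chosen adaptively. In particular, an interval of length $O(1/\sqrt N)$ needs more error counts than there are examples.

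## 1 Motivation

The error rate of a classifier is easy to report, and its confidence interval depends on little more than the sample size $N$. Cortes and Mohri [6] sought the same convenience for the AUC. Their interval uses only the number of errors and the numbers $m$ and $n$ of positive and negative examples. For balanced classes it has length $O(1/\sqrt N)$. Its confidence level, however, is an average over equiprobable classifications, and for a given pair of score distributions its coverage can tend to zero.

The natural repair is to count the errors at more thresholds. It is not clear that this can work at all, since classifiers with different AUC values can have the same expected error rate at every threshold. We show that it does work, because the sampling fluctuations of the error counts carry information that their expectations do not.

We also show that the repair is expensive, and we determine the expense up to constant factors. Suppose that the classes have comparable sizes and that the interval must have length $O(1/\sqrt N)$ for all densities bounded by $B\ge4$. Then the number of error counts required is of order $N^{3/2}$ for fixed thresholds, $N\log^2N$ for random thresholds, and $N\log N$ for adaptive ones. Order $N$ counts are needed even within a known one-parameter family of smooth distributions.

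The obstacle is a positive and a negative example with close scores. Such a pair affects the AUC, but it cannot be located unless a threshold falls between its two members.

Section 2 states the problem and expresses the empirical AUC through the error counts, and Section 3 reviews earlier work. Section 4 measures how hard it is to detect pairs that cancel. Section 5 analyzes the estimate behind our intervals. The upper and lower bounds are proved in Section 6 and compared with other approaches in Section 7.

## 2 Definition and Properties of the Error Counts

Let the positive scores $x_1,\dots,x_m$ and the negative scores $y_1,\dots,y_n$ be independent, with continuous distributions $F$ and $G$ on $[0,1]$, and let $N=m+n$. The AUC and its empirical value are
$$A=\mathbf P(x_1>y_1),\qquad \hat A=\frac1{mn}\sum_{i,j}1_{x_i>y_j}.$$
The *error count* at a threshold $\theta\in\mathbb R$ is
$$K(\theta)=\#\{i:x_i\le\theta\}+\#\{j:y_j>\theta\}.$$

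A *procedure* knows $m$ and $n$, observes at most $q$ counts $K(\theta_1),\dots,K(\theta_q)$, and returns an interval $I$. As in [6], it uses neither the scores nor the number of examples on each side of a threshold. Its thresholds are *fixed* if they are deterministic, *random* if they are drawn independently of the sample, and *adaptive* if each may depend on random choices and on earlier answers.

Fix $0<\epsilon\le1/10$, $B\ge4$, $0<b\le1/2$ and $0<\alpha<1/2$. We assume throughout that $\min\{m,n\}\ge bN$. The letters $c,C$ denote positive constants that depend only on these four parameters and may change from line to line. A procedure has *precision* $h$ if

1. $\mathbf P(A\in I)\ge1-\epsilon$ for all continuous $F,G$;
2. $\mathbf P(|I|\le h)\ge1-\epsilon$ whenever $F$ and $G$ have densities at most $B$.

Let $q_{\rm fix}(h)$, $q_{\rm rand}(h)$ and $q_{\rm ad}(h)$ be the least $q$ that achieves precision $h$ with each kind of threshold.

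Write $\|\varphi\|_v$ for the sum of the absolute jumps of a step function $\varphi$, and define
$$\varphi_+=\frac{(N-K)^2}{2N},\qquad \varphi_-=\frac{K^2}{2N},\qquad \mu_\pm=\frac{\|\varphi_\pm\|_v}{N}.$$
Both functions satisfy $|\varphi(\theta)-\varphi(\theta')|\le|K(\theta)-K(\theta')|$. The following is a finite-sample form of the known relation between the AUC and the average error rate [12].

**Proposition 1** *Almost surely, $\mu_++\mu_-=1$ and*
$$\hat A=\frac12+\frac{N^2}{2mn}\Big(\mu_+-\frac12\Big).\tag{1}$$

*Proof.* At the $i$-th smallest positive score $x$, the function $K^2$ jumps by $2i-1+2\#\{j:y_j>x\}$. These jumps add up to $m^2+2mn(1-\hat A)$. The negative scores contribute $n^2+2mn(1-\hat A)$ in the same way. Hence $\|K^2\|_v=m^2+n^2+4mn(1-\hat A)$. Exchanging the classes gives $\|(N-K)^2\|_v=m^2+n^2+4mn\hat A$, and both claims follow. $\square$

Values of a function certify only a lower bound on its variation. This suffices here: lower bounds $\mu'_\pm\le\mu_\pm$ place $\mu_+$ in $[\mu'_+,1-\mu'_-]$.

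The expected error counts do not determine $A$. Let $U_1,\dots,U_4$ be continuous distributions on the four quarters of $[0,1]$. Put $w=\min\{m,n\}/2$, $u=w/m$ and $v=w/n$. For $0\le s\le1$, let
$$\begin{aligned}F_s&=u\big((1-s)U_1+sU_3\big)+(1-u)U_4,\\ G_s&=v\big((1-s)U_1+sU_3\big)+(1-v)U_2.\end{aligned}\tag{2}$$
The function $\mathbf E K=n+mF_s-nG_s$ does not depend on $s$, while the AUC is
$$A_s=1-u+uv/2+u(1-v)s,\qquad\text{with } u(1-v)\ge b/4.\tag{3}$$

## 3 Overview of Related Work

Most intervals for the AUC start from $\hat A$. Hanley and McNeil [10] estimate its variance under a parametric model, and DeLong, DeLong and Clarke-Pearson [7] give an asymptotic nonparametric method. Guarantees for all distributions follow from van Dantzig's bound (see [3]),
$$\operatorname{Var}\hat A\le\frac1{4\min\{m,n\}},\tag{4}$$
or from the exponential inequalities of Hoeffding [13] and Agarwal et al. [1]. These give length $O(1/\sqrt N)$ once $\hat A$ is known. In our setting $\hat A$ is not observed.

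Apart from [6], the closest work concerns binned scores. Cormode and Markov [5] bound the error of an AUC computed from histograms, and Xu and Tan [17] give sharp identified sets and finite-sample intervals. Both use the number of examples of each class in each bin, whereas error counts reveal only the difference of these two numbers. We know of no earlier bounds on the number of error counts that a valid interval requires.

Several of our tools are borrowed. The telescoping estimate of Section 5 is a multilevel Monte Carlo method in the sense of Heinrich [11] and Giles [8]. The cost $h^{-2}\log^2(1/h)$ is a familiar upper bound in that theory, and adaptive refinement has been used to reduce the cost in other problems [9]. The configurations of single points and pairs in our lower bounds are the Gauss–Poisson processes of Newman [15]. Wang, Brown, Cai and Levine [16] used bounded variables with Gaussian moments to make a rough mean imitate a variance, and we adapt that idea. Our main additions are the likelihood computations of Section 4, which hold for adaptive thresholds, and the multiscale construction showing that the logarithms are necessary.

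We use three standard facts, where $d_{TV}$ denotes total variation distance.

* **(F1)** $d_{TV}(\mathrm{Bin}(m,p),\mathrm{Poisson}(mp))\le p$ [2].
* **(F2)** A sum of independent Bernoulli variables with variance $\sigma^2$ is within $C/\sigma$ in $d_{TV}$ of a normal variable of the same mean and variance, rounded to the nearest integer [4, Chapter 7].
* **(F3)** For a Poisson process $\omega$ of unit intensity, $\mathbf E\sum_{x\in\omega}\Phi(x,\omega)=\int\mathbf E\,\Phi(x,\omega\cup\{x\})\,dx$ whenever $\Phi\ge0$ or the sum is absolutely integrable. This is the Mecke equation [14, Chapter 4].

## 4 Combinatorial Analysis

The number $K(\theta)-n$ is the *balance* at $\theta$: the number of positive points up to $\theta$ minus the number of negative ones. The balance is defined for any finite set of signed points, so a procedure can be run on any such set. Our first result bounds the effect of removing one point of each sign.

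**Proposition 2** *Draw $P\ge1$ positive and $Q\ge1$ negative points independently from one continuous distribution $U$, and add any fixed signed points. Replacing $(P,Q)$ by $(P-1,Q-1)$ changes the output law of an adaptive procedure with $q$ queries by at most $\frac12\sqrt{q/(PQ)}$ in $d_{TV}$.*

*Proof.* We may assume that the procedure is deterministic. A sequence of answers determines the thresholds. These cut the line into $r\le q+1$ cells of positive $U$-mass $t_i$, and the answers determine the balance within each cell.

Let $(P_i,Q_i)$ be the numbers of random points of each sign in cell $i$. The joint probability of the answers and of any compatible counts is a product of two multinomial probabilities. Multiplying it by $P_iQ_i/(PQt_i^2)$ gives the probability, under $(P-1,Q-1)$, of the same answers with one point of each sign removed from cell $i$.

Write $\mathbf E'$ for expectation under $(P-1,Q-1)$, and put $\Lambda=\sum_iP_iQ_i/(PQt_i)$. For any function $\psi$ of the answers and counts, we obtain
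$$\mathbf E[\Lambda\psi]=\mathbf E'\sum_it_i\,\psi^{(i)},\tag{5}$$
where $\psi^{(i)}$ is $\psi$ with $P_i$ and $Q_i$ both increased by one.

If $\psi$ depends only on the answers, (5) reads $\mathbf E[\Lambda\psi]=\mathbf E'\psi$. The distance is therefore at most $\frac12\mathbf E|\Lambda-1|$. Taking $\psi=1$ gives $\mathbf E\Lambda=1$, and likewise $\mathbf E'\sum_iP_iQ_i/t_i=(P-1)(Q-1)$. Taking $\psi=\Lambda$ gives
$$PQ\,\mathbf E\Lambda^2=(P-1)(Q-1)+\mathbf E'\sum_i(P_i+Q_i+1)=PQ-1+\mathbf E'r\le PQ+q.$$
Thus $\operatorname{Var}\Lambda\le q/(PQ)$. $\square$

We next consider pairs whose members are close. Let $\Omega$ be a finite union of disjoint bounded intervals, called *blocks*. Let $R:\Omega^2\to[0,1]$ be symmetric and vanish unless its arguments share a block. Assume that $\int R(x,y)\,dy\le\delta$ for all $x$ and that $\nu=\iint R\ge1$.

Let $\omega$ consist of two independent Poisson processes of unit intensity on $\Omega$, one of each sign. We compare two models.

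* The *pair model* adds to $\omega$ an independent Poisson process of pairs $e=(x,y)$ with intensity $R_e=R(x,y)$, where $x$ is positive and $y$ is negative.
* The *reference model* adds an independent number $D\sim\mathrm{Poisson}(\nu)$ of such pairs whose two members coincide. These never affect a balance. We write $\tau=D/\nu$.

A deterministic procedure is told the total number of points of each sign and then makes $q$ adaptive queries. A pair is *split* if some threshold separates its members. Let $\mathcal B\subset\Omega^2$ be the set of split pairs, and put $\Gamma=\iint_{\mathcal B}R$. Let $N_{\rm cut}$ count the points of $\omega$ in blocks that contain a threshold.

**Proposition 3** *Let $0<\eta\le1/2$. Suppose that $\Gamma\le\eta\sqrt\nu$ on every run and that, in the reference model,*
$$\mathbf E\Big[\tau\Big(\iint_{\mathcal B}R^2+2\delta^2N_{\rm cut}\Big)\Big]\le\eta^2.\tag{6}$$
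*Then the output laws in the two models are within $3\eta$ in $d_{TV}$.*

*Proof.* All expectations refer to the reference model. Call a split positive–negative pair of points of $\omega$ an *edge*. Put
$$S=\sum_eR_e,\qquad V=\sum_{e\cap e'\ne\emptyset}R_eR_{e'},\qquad Z=\sum_{M}\prod_{e\in M}R_e.$$
Here $V$ runs over ordered pairs of edges, including $e=e'$, and $M$ runs over matchings, including the empty one.

*The likelihood ratio.* In the pair model, merge the added pairs that end up split into $\omega$, and record only the number of the other added pairs. The resulting $(\omega,D)$ produces the same run in the reference model.

Conversely, a given $(\omega,D)$ arises exactly when the added pairs consist of a matching $M$ of its edges and $D$ unsplit pairs. Integrating over the positions of the latter gives the weight $e^{-\nu}\frac{(\nu-\Gamma)^D}{D!}\prod_{e\in M}R_e$ relative to the unit Poisson law of $\omega$. The likelihood ratio of $(\omega,D)$ is therefore
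$$\Lambda=(1-\Gamma/\nu)^D\,Z.\tag{7}$$

*The sum over matchings.* Insert the edges one at a time. Inserting $e$ multiplies $Z$ by $1+R_ep$, where $p$ is the probability that a matching of the earlier edges, drawn in proportion to its weight, avoids both ends of $e$. An earlier edge $e'$ lies in that matching with probability at most $R_{e'}$. So $p\ge1-\sum R_{e'}$, the sum being over earlier edges that meet $e$. Since $\ln(1+R_ep)\ge R_ep-R_e^2$, we get
$$\ln Z\ge S-V.\tag{8}$$

*The second moment.* Apply (F3) to each sign, and use $\mathbf E[\tau\psi(D-1)]=\mathbf E\psi(D)$. Summing over all positive–negative pairs $e$ in $\omega$, this gives
$$\mathbf E\sum_e\Phi(e,\omega,D)=\mathbf E\Big[\tau\int\Phi(e,\omega\cup e,D-1)\,de\Big].\tag{9}$$
Let $\mathcal B_t$ be the set of pairs first split by the $t$-th threshold. Let $S_t$ and $\Gamma_t$ be the corresponding parts of $S$ and $\Gamma$, and let $V_{st}$ be the part of $V$ with $e\in\mathcal B_t$ and $e'\in\mathcal B_s$. Put $X_t=S_t-\tau\Gamma_t$.

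The runs on $(\omega,D)$ and $(\omega\cup e,D-1)$ start from the same totals and receive the same answers until $e$ is split. Hence $e\in\mathcal B_t$ holds in one run exactly when it holds in the other, and then their first $t$ thresholds agree. For such $e$ and $s\le t$,
$$X_s(\omega\cup e,D-1)=X_s(\omega,D)+\frac{\Gamma_s}\nu+\sum_{e'}R_{e'},$$
where $e'$ ranges over the positive–negative pairs of $\omega\cup e$ that lie in $\mathcal B_s$ and meet $e$. Apply (9) to $\mathbf E[S_tX_s]$, substitute this expression, and apply (9) backwards to its last term. The result is
$$\mathbf E[X_tX_s]=\mathbf E[\tau\Gamma_t\Gamma_s]/\nu+\mathbf EV_{st}.$$
Both sides are symmetric in $s$ and $t$, so summing yields
$$\mathbf E(S-\tau\Gamma)^2=\mathbf E[\tau\Gamma^2]/\nu+\mathbf EV.\tag{10}$$

To bound $\mathbf EV$, apply (9) to whichever of the two edges is split later. The terms $e'=e$ contribute $\mathbf E[\tau\iint_{\mathcal B}R^2]$. In the other terms, each counted at most twice, the second edge joins a member of the first to some $z\in\omega$. This $z$ lies in a block containing a threshold, and it contributes at most $\iint R(x,y)R(x,z)\,dx\,dy\le\delta^2$. Thus $\mathbf EV\le\eta^2$ by (6), and (10) is at most $2\eta^2$.

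*Conclusion.* Since $\Gamma/\nu\le1/2$, equations (7) and (8) give
$$\ln\Lambda\ge(S-\tau\Gamma)-V-\tau\Gamma^2/\nu.$$
The distance is at most $\mathbf E(1-\Lambda)_+\le\mathbf E(-\ln\Lambda)_+\le\sqrt2\,\eta+2\eta^2\le3\eta$. $\square$

## 5 Expectation and Variance of a Multilevel Estimate

Let $\varphi$ be $\varphi_+$ or $\varphi_-$, and let $\mu=\|\varphi\|_v/N$. We construct a nonnegative estimate whose mean never exceeds $\mu$, whatever the sample. Bounded densities are needed only for its accuracy and cost.

**Proposition 4** *For each integer $L\ge2$, an estimate $Y\ge0$ can be computed from $O(L)$ error counts at random thresholds so that $\mathbf E[Y\mid\text{sample}]\le\mu$ for every sample. When the densities are at most $B$,*
$$\mathbf E[\mu-Y]\le C(2^{-L}+1/N),\qquad \mathbf EY^2\le CL.\tag{11}$$
*An adaptive estimate has the same properties and, when the densities are at most $B$, uses $O(1)$ counts in expectation.*

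*Proof.* Stretch the score axis to $[0,N]$. For densities at most $B$ on the original axis,
$$\mathbf E\,\#\{\text{tuples of distinct sample points in }J_1\times\dots\times J_r\}\le B^r|J_1|\cdots|J_r|.\tag{12}$$
Let $\lambda_l=2^{-l}$ and draw $\theta$ uniformly from $[-1,N+1]$. Put $Y_0=|\varphi(\theta+1)-\varphi(\theta)|$ and, for $1\le l\le L$,
$$Y_l=\frac{|\varphi(\theta)-\varphi(\theta-\lambda_l)|+|\varphi(\theta+\lambda_l)-\varphi(\theta)|-|\varphi(\theta+\lambda_l)-\varphi(\theta-\lambda_l)|}{2\lambda_l}\ge0.$$
The estimate is $Y=\sum_{l=0}^LY_l$.

Let $T(\lambda)=\lambda^{-1}\int|\varphi(\theta+\lambda)-\varphi(\theta)|\,d\theta$, which is at most $\|\varphi\|_v$. We have $\int Y_0\,d\theta=T(1)$ and $\int Y_l\,d\theta=T(\lambda_l)-T(\lambda_{l-1})$. Hence
$$\mathbf E[Y\mid\text{sample}]=T(\lambda_L)/(N+2)\le\mu.$$
In a window containing $M$ points, the variation of $\varphi$ exceeds its absolute increment by at most $M(M-1)$. By (12), $\mathbf E[\|\varphi\|_v-T(\lambda_L)]\le(N+2)B^2\lambda_L$, which proves the first bound in (11).

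Let $M_l^-$ and $M_l^+$ count the points in $(\theta-\lambda_l,\theta]$ and $(\theta,\theta+\lambda_l]$. Then
$$Y_l\le\min\{M_l^-,M_l^+\}/\lambda_l\le M_l^-M_l^+/\lambda_l.$$
For $1\le l\le k$, expand $M_l^-M_l^+M_k^-M_k^+$ according to which points coincide. Every term has one point in each of the two windows of length $\lambda_k$, so (12) gives
$$\mathbf E[Y_lY_k]\le C\lambda_k^2/(\lambda_l\lambda_k)=C2^{l-k}.\tag{13}$$
Together with $\mathbf EY_0^2\le C$, this proves $\mathbf EY^2\le CL$.

For the adaptive estimate, let $L_0=\lceil\log_2L\rceil$. Write $Y=Y'+Y''$, where $Y'$ collects the levels $l\le L_0$. First query $K(\theta)$ and $K(\theta-\lambda_{L_0})$, and let $\mathcal E$ be the event that they differ. Then proceed as follows.

* Compute $Y'$ with probability $1/L_0$.
* Compute $Y''$ with probability $1$ on $\mathcal E$, and with probability $1/L$ otherwise.
* Divide each computed part by its probability and return the sum.

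The conditional mean is unchanged. Since $\mathbf P(\mathcal E)\le B/L$, the expected number of counts is $O(1)$.

Outside $\mathcal E$, the count $M^-_{L_0}$ is even. If $Y_k>0$ for some $k>L_0$, the left window of length $\lambda_{L_0}$ therefore contains a further point, distinct from any chosen point in the left window of length $\lambda_k$. For $L_0<l\le k$, this point supplies an extra factor $C\lambda_{L_0}\le C/L$ in (13) restricted to $\mathcal E^c$. Hence $\mathbf E[(Y'')^21_{\mathcal E^c}]\le C$. The second moment of the adaptive estimate is at most
$$2L_0\,\mathbf E(Y')^2+2\,\mathbf E(Y'')^2+2L\,\mathbf E[(Y'')^21_{\mathcal E^c}]\le C(L_0^2+L)\le CL.\qquad\square$$

## 6 Theory and Analysis

We begin with the intervals.

**Theorem 1** *There is a constant $C_0$ such that, for $C_0/\sqrt N\le h\le1/2$,*
$$q_{\rm fix}(h)\le\frac{CN}h,\qquad q_{\rm rand}(h)\le\frac{C\log^2(1/h)}{h^2},\qquad q_{\rm ad}(h)\le\frac{C\log(1/h)}{h^2}.$$

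*Proof.* Suppose we have statistics $\mu'_\pm$ with $\mathbf P(\mu'_\pm>\mu_\pm)\le\epsilon/4$ for all $F,G$. Map $[\mu'_+,1-\mu'_-]$ to an interval for $\hat A$ by (1), and widen it on each side by $(2\epsilon\min\{m,n\})^{-1/2}$. By (4) and Chebyshev's inequality, the result covers $A$ with probability at least $1-\epsilon$.

Suppose also that $\mathbf E|\mu_\pm-\mu'_\pm|\le ch$ for densities at most $B$. If $c$ is small and $C_0$ is large, Markov's inequality shows that the length is at most $h$ with probability at least $1-\epsilon/2$. It remains to construct such statistics.

For fixed thresholds, take a uniform grid with $q$ cells and let $\mu'=N^{-1}\sum_i|\varphi(\theta_i)-\varphi(\theta_{i-1})|$. Then $\mu'\le\mu$ always. The bound $M(M-1)$ on the loss in a cell, with (12), gives $\mathbf E[\mu-\mu']\le B^2N/q$. So $q=O(N/h)$ suffices.

In the other two cases, take $r$ copies $Y^{(1)},\dots,Y^{(r)}$ of the estimate of Proposition 4, independent given the sample. With $\beta=(rL)^{-1/2}$, put
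$$\mu'=\frac1r\sum_i\Big(Y^{(i)}-\frac\beta2(Y^{(i)})^2\Big)-\frac{\ln(4/\epsilon)}{\beta r}.$$
Since $e^{z-z^2/2}\le1+z$ for $z\ge0$, we have $\mathbf E[e^{\beta Y-\beta^2Y^2/2}\mid\text{sample}]\le e^{\beta\mu}$. Markov's inequality gives $\mathbf P(\mu'>\mu)\le\epsilon/4$ for all $F,G$. For densities at most $B$, (11) gives
$$\mathbf E|\mu-\mu'|\le C\big(2^{-L}+1/N+\sqrt{L/r}\big).$$
Choose $L=\lceil\log_2(C/h)\rceil$ and $r=\lceil CL/h^2\rceil$.

The random procedure uses $O(rL)$ counts. The adaptive one is stopped, and returns $[0,1]$, if it needs more than $Cr$ counts. Stopping cannot reduce coverage, and for densities at most $B$ it occurs with probability at most $\epsilon/2$. $\square$

The first lower bound already holds in the family (2). Its densities are at most $4$ if the $U_i$ are uniform, and they are infinitely differentiable if the $U_i$ are smooth bumps.

**Theorem 2** *Fix any $U_1,\dots,U_4$ in (2), and let $N^{-1/2}\le h\le c$. If an adaptive procedure satisfies $\mathbf P(A_s\in I,\ |I|\le h)\ge4/5$ under $(F_s,G_s)$ for every $s$, then $q\ge c/h^2$.*

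*Proof.* Take $s=1/2\pm\delta$ with $\delta=4h/b$. By (3) the two AUC values differ by at least $2h$, so the two output laws are at distance at least $3/5$.

Let $P_i,Q_i$ be the class counts in quarter $i$, and put $P=P_1+P_3$ and $Q=Q_1+Q_3$. The law of $(P,Q)$ does not depend on $s$, and each coordinate has mean $w$ and variance at most $w$. Use the same $(P,Q)$ in both experiments.

Given $(P,Q)$, the variable $P_3+(Q-Q_3)$ is a sum of independent Bernoulli variables. Its variance is $(P+Q)(1/4-\delta^2)$ in both experiments, and its two means differ by $2\delta|P-Q|$. By (F2), its two laws are within $C(1+\delta|P-Q|)/\sqrt{P+Q}$. This is $O(h)$ when $P$ and $Q$ are within $O(\sqrt w)$ of $w$. For small $h$, we can therefore couple the experiments so that $P_3-Q_3$ agrees with probability at least $9/10$.

By Chebyshev's inequality, with probability at least $9/10$ the counts $P_1,Q_1,P_3,Q_3$ of both experiments lie within $\delta w+C\sqrt w\le Chw$ of $w/2$. On these two events, the counts of one experiment are obtained from those of the other by moving at most $Chw$ positive–negative pairs between quarters 1 and 3. Apply Proposition 2 to each removal and each insertion. The counts involved stay above $w/4$, so the total distance is at most $Ch\sqrt q$. Hence $3/5\le1/5+Ch\sqrt q$. $\square$

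To match Theorem 1, we hide pairs at many scales at once. Given $\delta,\lambda>0$ and an integer $L\ge1$, put $W=\lambda\lfloor\min\{m,n\}/(200\lambda)\rfloor$ and stretch the score axis to $[0,4W]$. Let $\Omega_1$ and $\Omega_2$ be its first and third quarters, tiled by blocks of length $\lambda$. Choose unions of blocks $H_j\subset\Omega_j$ with $|H_1|=|H_2|\ge W/2$. Write $\Omega=\Omega_1\cup\Omega_2$ and $H=H_1\cup H_2$.

An *interval of level $l$* is one of the $2^l$ equal pieces of a block of $H$. Define
$$R(x,y)=\frac\delta L\sum_{l=0}^{L-1}\frac{2^l}\lambda\,1\{x,y\text{ share an interval of level }l\},$$
and let $R_j=R\,1_{H_j\times H_j}$. Direct summation gives
$$\int R(x,y)\,dy=\delta1_H(x),\qquad R(x,y)\le\frac{2\delta}{L|x-y|},\qquad R\le\frac{\delta2^L}{\lambda}.\tag{14}$$

For $j=1,2$, build a random configuration $\mathcal M_j$ in three steps.

1. Take the pair model of Section 4 on $\Omega$ with intensity $R_j$.
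2. Add independent Poisson processes of positive–positive and negative–negative pairs, each of intensity $R/2$ on $\Omega^2$.
3. Add uniform positive points in the fourth quarter and uniform negative points in the second, as many as are needed to reach $m$ and $n$. Add none to a class that is already too large.

Although $\mathcal M_j$ contains dependent pairs, it is close to an ordinary sample from randomly chosen bounded densities.

**Proposition 5** *There are constants $c_0>0$ and $0<c_1\le1$ such that the following holds for large $N$, whenever $\lambda\le N^{-\alpha/2}$ and $\delta2^L/\lambda\le c_1$. For $j=1,2$ there are a number $a_j$ and a random pair $(F^j,G^j)$, with densities at most $4$ on the original axis, such that:*

*(a) the unconditional law of a sample from $(F^j,G^j)$ is within $1/25+o(1)$ of the law of $\mathcal M_j$ in $d_{TV}$;*

*(b) $\mathbf E|A(F^j,G^j)-a_j|\le C\sqrt{\delta/N}$, and $a_2-a_1\ge c_0\delta$.*

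*Proof.* Fix an integer $k>2+4/\alpha$. Gauss–Hermite quadrature gives a bounded variable $\zeta$ whose first $k$ moments are those of a standard normal. Attach an independent copy to every interval of every level. For $x\in H$, let $\zeta_l(x)$ be the copy attached to the interval of level $l$ containing $x$, and put
$$\xi(x)=\sum_{l=0}^{L-1}\Big(\frac{\delta2^l}{L\lambda}\Big)^{1/2}\zeta_l(x).$$
Set $\xi=0$ outside $H$. This field has covariance $R$, and $|\xi|\le C\sqrt{c_1}\le1/2$ if $c_1$ is small. Let $\xi'$ equal $\xi$ on $H_j$ and an independent copy of $\xi$ elsewhere. On $\Omega$, put
$$f=1+\delta1_H+\delta1_{H_j}+\xi,\qquad g=1+\delta1_H+\delta1_{H_j}+\xi'.$$
Both lie in $[1/2,2]$. Let $F^j$ have density $f/m$ on $\Omega$, with its remaining mass uniform on the fourth quarter. Let $G^j$ have density $g/n$ on $\Omega$, with its remaining mass uniform on the second. On the original axis both densities are at most $4$.

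(a) Each distribution gives $\Omega$ mass at most $1/50$. By (F1), at a total cost of $1/25$, we may replace the sample points in $\Omega$ by Poisson processes with the random intensities $f$ and $g$. The points outside $\Omega$ are generated by step 3 in either case. Distinct blocks are independent both in this mixed Poisson process and in $\mathcal M_j$, so we compare the two on one block.

The factorial moment densities of the mixed process are $\mathbf E\prod_if(x_i)\prod_{i'}g(y_{i'})$. Up to order $k$ they can be computed as if $\zeta$ were normal. They are thus sums over partitions of the arguments into singletons and pairs. A singleton has weight $1+\delta1_H+\delta1_{H_j}$, a pair of equal signs has weight $R$, and a pair of opposite signs has weight $R_j$. The same formula holds for $\mathcal M_j$, as one sees by grouping the points that come from a common pair and using (F3) and (14).

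By inclusion–exclusion, any function $\psi$ of a configuration $\chi$ with values in $[0,1]$ can be written as
$$\psi(\chi)=\sum_{\chi'\subset\chi}\hat\psi(\chi'),\qquad|\hat\psi(\chi')|\le2^{|\chi'|}.$$
The sum over $|\chi'|\le k$ has the same expectation under both laws, and the rest is at most $3^{|\chi|}1_{|\chi|>k}$ in absolute value. Under either law, $|\chi|$ is stochastically at most twice a Poisson variable of mean $4\lambda$. The distance on one block is therefore $O(\lambda^{k/2})$. There are at most $N/\lambda$ blocks, and $N\lambda^{k/2-1}\to0$.

(b) The layout of the four quarters gives
$$1-A=\frac1m\int_{\Omega_1}f-\frac1{mn}\iint_{\Omega_1^2,\ y<x}f(x)g(y)+\frac1{mn}\iint_{\Omega_2^2,\ x<y}f(x)g(y).$$
Let $a_j$ be the value of $A$ when $f$ and $g$ are replaced by their common mean $\bar f$. Passing from $j=2$ to $j=1$ then increases the first term by $\delta|H_1|/m$. Each other term changes by at most $4W\delta|H_1|/(mn)\le\delta|H_1|/(50m)$. Hence $a_2-a_1\ge c_0\delta$.

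The integral of $\xi$ or $\xi'$ over any subinterval of a quarter has mean zero and variance at most $\delta W$. Write
$$f(x)g(y)-\bar f(x)\bar f(y)=\xi(x)g(y)+\bar f(x)\xi'(y),$$
and integrate $\xi$ or $\xi'$ first. Since $g,\bar f\le2$, this gives $\mathbf E|A-a_j|\le C\sqrt{\delta W}/N\le C\sqrt{\delta/N}$. $\square$

**Theorem 3** *For all sufficiently large $N$ and $N^{-1/2}\le h\le N^{-\alpha}$,*
$$q_{\rm fix}(h)\ge\frac{cN}h,\qquad q_{\rm rand}(h)\ge\frac{c\log^2(1/h)}{h^2},\qquad q_{\rm ad}(h)\ge\frac{c\log(1/h)}{h^2}.$$
*These bounds hold even if coverage is required only for densities at most $4$.*

*Proof.* Put $\delta=5h/c_0$, and take any parameters allowed by Proposition 5. Note that $\sqrt{\delta/N}=o(h)$. On a sample from $(F^j,G^j)$, a procedure of precision $h$ therefore returns a nonempty subset of $[a_j-2h,a_j+2h]$ with probability at least $4/5-o(1)$. These two ranges are disjoint. Its output laws on $\mathcal M_1$ and $\mathcal M_2$ must then satisfy
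$$d_{TV}\ge3/5-2/25-o(1)>1/2.\tag{15}$$
We contradict (15) when $q$ is too small.

*Fixed thresholds.* Take $L=1$ and $\lambda=2\delta/c_1$. If $q\le W/(2\lambda)$, we can form $H_1$ and $H_2$ from blocks that contain no threshold. No positive–negative pair added in step 1 is then split, and the number of these pairs has the same law for $j=1,2$. The output laws coincide. Hence $q>W/(2\lambda)\ge cN/h$.

*Parameters for the other two cases.* Take
$$H_j=\Omega_j,\qquad\lambda=h^{2/3},\qquad L=\lfloor\tfrac16\log_2(1/h)\rfloor.$$
Then $\delta2^L/\lambda=O(h^{1/6})$, so Proposition 5 applies and $R\le1$. We may assume $q\le L^2/h^2$.

Condition on the random choices of the procedure, on the pairs of step 2, and on two sequences of uniform points to be used in step 3. The run on $\mathcal M_j$ can then be simulated by a deterministic procedure in the pair model that is told the two totals. The reference model is the same for $j=1,2$, with $\nu=\delta W\ge c/h$. It is enough to verify the hypotheses of Proposition 3 with $\eta=1/20$ for both $j$, since the distance in (15) is then at most $6\eta<1/2$.

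The pairs that share an interval of level $l$ and are split by a given threshold have measure at most $(\lambda2^{-l})^2/2$. On those for which $l$ is the deepest common level, $R\le2^{l+1}\delta/(L\lambda)$. Summing over levels and thresholds gives
$$\Gamma\le\frac{q\delta\lambda}L,\qquad\iint_{\mathcal B}R_j^2\le\frac{2q\delta^2}L.\tag{16}$$
In particular $\Gamma/\sqrt\nu=O(Lh^{1/6})\to0$. Only (6) remains to be checked.

*Adaptive thresholds.* We show that $\mathbf E[\tau N_{\rm cut}]\le Cq/L$ in the reference model. Divide $\Omega$ into initial cells with lengths between $\sqrt\lambda$ and $2\sqrt\lambda$. Let $M^*$ be the largest number of points of $\omega$ in an initial cell. We have $\mathbf P(M^*\ge r)\le(N/\sqrt\lambda)(4\sqrt\lambda)^r$ and $\lambda\le N^{-\alpha/2}$, so $\mathbf EM^*\le C$.

At each query, cut the cells at the threshold and at the two ends of its block. Reveal $D$ and the number of points of $\omega$ of each sign in every current cell. This information determines the next cut, and conditionally on it the points are independent and uniform in their cells.

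For $z\in\omega$, let $\ell(z)$ be the natural logarithm of the ratio of the length of its initial cell to that of its current cell. A cut in proportions $t:1-t$ affects at most $M^*$ points. For each of them it raises $\ell(z)$, in conditional expectation, by $-t\ln t-(1-t)\ln(1-t)\le\ln2$. Since $\tau$ is known from the start and is independent of $M^*$, at the end of the run
$$\mathbf E\Big[\tau\sum_z\ell(z)\Big]\le3q\ln2\cdot\mathbf EM^*\le Cq.$$
Every point counted by $N_{\rm cut}$ ends in a cell of length at most $\lambda$, so it has $\ell(z)\ge\frac12\ln(1/\lambda)\ge cL$. This proves the claim.

With (16), the left side of (6) is at most $Cq\delta^2/L$. It is below $\eta^2$ when $q\le cL/h^2$.

*Random thresholds.* After conditioning, the thresholds are fixed and cut the blocks into cells. Replace $R_j$ by its average $\bar R$ over each product of two cells. The totals and answers depend only on which cells contain the points, so the output law is unchanged. Averaging also preserves $\nu$, $\Gamma$, and the conditions on the intensity in Section 4. Now
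$$\iint_{\mathcal B}\bar R^2\le2\sum_J\ \sum_{J'\ne J,\ |J'|\ge|J|}\frac{\big(\iint_{J\times J'}R_j\big)^2}{|J||J'|},$$
where $J$ ranges over the at most $2q$ cells in blocks containing a threshold.

Fix $J$. By the Cauchy–Schwarz inequality and (14), the cells $J'$ at distance at least $|J|$ from $J$ contribute in total at most
$$\frac{4\delta^2}{L^2}\cdot2|J|\int_{|J|}^\infty\frac{dt}{t^2}=\frac{8\delta^2}{L^2}.$$
At most two other cells $J'$ occur in the inner sum, one on each side. For each of them,
$$\iint_{J\times J'}\frac{dx\,dy}{|x-y|}\le\int_0^{|J|}\!\!\int_0^{|J'|}\frac{dt\,ds}{2\sqrt{st}}=2\sqrt{|J||J'|},$$
so its contribution is at most $16\delta^2/L^2$. Altogether, $\iint_{\mathcal B}\bar R^2\le160\,q\delta^2/L^2$.

Finally, $\mathbf E[\tau N_{\rm cut}]\le2q\lambda\le2q/L^2$ for large $N$. The left side of (6) is thus at most $Cq\delta^2/L^2$. It is below $\eta^2$ when $q\le cL^2/h^2$. $\square$

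**Corollary 1** *Let $h=C_1/\sqrt N$ for a fixed $C_1\ge\max\{C_0,1\}$. As $N\to\infty$ with $\min\{m,n\}\ge bN$,*
$$q_{\rm fix}(h)=\Theta(N^{3/2}),\qquad q_{\rm rand}(h)=\Theta(N\log^2N),\qquad q_{\rm ad}(h)=\Theta(N\log N).$$

*Proof.* Apply Theorem 1, and Theorem 3 with $\alpha=1/4$. $\square$

## 7 Examples and Comparisons

Take $m=n$ in the family (2). The expected error rate at $\theta=1/2$ is $1/4$ for every $s$, and $A_s=5/8+s/4$. For balanced classes with $k$ errors, Propositions 2 and 3 of [6] give mean $1-k/N$ and variance $O(1/N)$. The interval of Theorem 2 of [6] therefore shrinks to $3/4$, and its coverage tends to zero for every $s\ne1/2$. This does not conflict with its guarantee under the equiprobable model. Our Theorem 2 shows that no other rule using a bounded number of error counts gives valid intervals that shrink uniformly on this family.

Table 1 compares the kinds of information that an evaluation might report.

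| Information reported | Number needed for precision $h$ | At $h\asymp N^{-1/2}$ |
|---|---|---|
| Error counts, fixed thresholds | $\Theta(N/h)$ | $\Theta(N^{3/2})$ |
| Error counts, random thresholds | $\Theta(h^{-2}\log^2(1/h))$ | $\Theta(N\log^2N)$ |
| Error counts, adaptive thresholds | $\Theta(h^{-2}\log(1/h))$ | $\Theta(N\log N)$ |
| Confusion matrices, uniform grid | $O(1/h)$ | $O(\sqrt N)$ |

Table 1: Numbers of thresholds for large $N$, $\min\{m,n\}\ge bN$, density bound $B\ge4$, and $C/\sqrt N\le h\le N^{-\alpha}$.

The last row follows from the known bound for binned scores [5, 17]. Class counts $(P_i,Q_i)$ on a grid of $q$ cells determine $\hat A$ up to $\sum_iP_iQ_i/(mn)$, which has expectation at most $B/q$. Reporting false positives and false negatives separately therefore saves a factor of order at least $\sqrt N\log N$ at the usual precision.

## 8 Conclusion

For classes of comparable size and $C/\sqrt N\le h\le N^{-\alpha}$, we determined up to constants how many error counts are needed for an AUC interval that is valid for all continuous score distributions and has length $h$ for bounded densities. The equiprobable model of [6] can be dispensed with, but keeping length $O(1/\sqrt N)$ then takes $\Theta(N\log N)$ error counts, even with the best adaptive choice of thresholds.

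Two questions remain. When $h$ decreases more slowly than every power of $N$, Theorems 1 and 2 determine the random and adaptive costs only up to logarithmic factors. The distributions in Theorem 3 also oscillate at scales finer than the spacing of the sample. For smooth densities we have proved only the lower bound $c/h^2$, and it would be interesting to know how much smoothness removes the logarithms.
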